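# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE SEMIPERIODOGRAM ESTIMATOR OF FRACTAL INDEX

Claude

*Autonomous unpublished manuscript*

We give a short proof of the central limit theorem of Chan, Hall and Poskitt for the semiperiodogram estimator of fractal index, centred at its mean. The process is stationary and Gaussian, has index $0<\alpha<2$, and is observed continuously on a fixed interval. We couple its standardized cosine coefficients to independent normal variables through the square root of their correlation matrix. A second-moment calculation then reduces the problem to Lindeberg's theorem. Neither higher moments nor limit theorems for dependent variables are used. We keep the integrated Lipschitz condition that the original theorem places on the covariance, but drop its condition on the fourth derivative. The same calculation gives the asymptotic variance.

*AMS subject classifications.* Primary 62M10; secondary 60F05, 62G20.

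*Key words and phrases.* Central limit theorem, coupling, fractal index, Gaussian process, regression, semiperiodogram.

## 1. Introduction.

1.1. *General motivation.* The roughness of a profile is often measured by the slope of a log–log plot, and Gneiting, Ševčíková and Percival (2012) survey many estimators of this kind. Chan, Hall and Poskitt (1995), henceforth CHP, proposed plotting the squared cosine coefficients of the profile against frequency. Their principal result, Theorem 2.4 of that paper, says that the fitted slope has the same normal limit as it would have if the coefficients were independent. We show that this happens for a simple reason: independent coefficients can be constructed which give nearly the same slope.

1.2. *Fractal index and covariance.* Throughout, $X$ is a stationary Gaussian process whose covariance function satisfies

$$\gamma(t)=\gamma(0)-c|t|^\alpha+o(|t|^\alpha),\qquad t\to0,\tag{1.1}$$

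with $c>0$ and $0<\alpha<2$. The exponent $\alpha$ is the fractal index. Its interest lies in the fact that the graph of $X$ has Hausdorff dimension $2-\frac12\alpha$ [Adler (1981), Chapter 8].

1.3. *Summary.* Our proof has two steps. First, an inequality bounds the effect of replacing correlated normal variables by independent ones, in terms of the row sums of their squared correlations. Second, dominated convergence shows that these row sums tend to zero for the cosine coefficients. The outcome, Theorem 2.2, assumes only (1.1) and the basic regularity condition of CHP, which is (2.1) below. It contains both their central limit theorem and their variance formula.

Section 2 defines the estimator and states the results. Section 3 gives the proofs, which assume no result of CHP.

1.4. *Earlier approaches.* CHP use the method of moments. They expand the joint density of any fixed number of coefficients in powers of the correlations, and control the terms by sharp covariance bounds. Robinson (1995) also used moments, for the related problem of log-periodogram regression under long-range dependence.

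We know of no later proof of the CHP theorem itself, but one could now approach it through general limit theorems for functions of Gaussian arrays, in the tradition of Breuer and Major (1983). The closest are those of Soulier (2001), for asymptotically independent arrays, and Bardet and Surgailis (2013), whose proof uses diagrams and cumulants. Another route is through the fourth moment theorem of Nualart and Peccati (2005), or the Malliavin–Stein method of Nourdin, Peccati and Podolskij (2011). Each of these routes needs covariance estimates and, in addition, a substantial limit theorem for dependent variables. Here that theorem is replaced by the half-page calculation of Section 3.1.

The ingredients of our argument have precedents. Malevich (1969) and Cuzick (1976) proved limit theorems for stationary Gaussian processes by mean square approximation with $M$-dependent ones. Bartlett's decomposition compares the periodogram of a linear process with that of its innovations; see Faÿ, Moulines and Soulier (2002). The square root coupling is the optimal quadratic coupling of Dowson and Landau (1982) and Olkin and Pukelsheim (1982). Bounding a variance through Hermite expansion and row sums is standard; see Arcones (1994). The identities (3.3) and (3.5) below, and the asymptotic variance of a cosine coefficient, are due to CHP and are derived again here. What we add is the row-by-row comparison in Theorem 2.1, and the observation that the qualitative Lemma 3.3 is enough to apply it.

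## 2. Methodology and main results.

2.1. *Methodology.* The data consist of $X(t)$ for $-1<t<1$. Frequencies are always positive integer multiples of $2\pi$. For such a frequency put

$$A(\omega)=\int_{-1}^1X(t)\cos(\omega t)\,dt,\qquad \sigma(\omega)^2=\operatorname{var}A(\omega).$$

The variables $A(\omega)$ are jointly normal with zero means, and $A(\omega)^2$ is the semiperiodogram.

Let $m=m(k)\ge1$ be an arbitrary sequence of integers. For $1\le j\le k$ set $\omega_j=2\pi jm$ and $x_j=\log\omega_j$. Write $\bar x$ for the mean of the $x_j$, and $V_k=\sum_j(x_j-\bar x)^2$. The estimator is

$$\hat\alpha=-1-V_k^{-1}\sum_{j=1}^k(x_j-\bar x)\log A(\omega_j)^2 .$$

Its definition presupposes that each $\sigma(\omega_j)>0$, here as in CHP. Under our conditions $\sigma$ can vanish at only finitely many frequencies; see (3.4).

An integrable function $h$ on $(0,2)$, continued with period 2, belongs to the integrated Lipschitz class $\Lambda(\xi)$ if

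$$\int_0^2|h(t+u)-h(t)|\,dt=O(|u|^\xi),\qquad u\to0.$$

Let $g(t)=\gamma(t)-\gamma(0)+ct^\alpha$ be the remainder in (1.1). Our regularity condition, which is condition (2.2) of CHP, is that for some $\varepsilon>0$,

$$g'\in\Lambda(\alpha+\varepsilon)\ \text{ if }\alpha<1,\qquad g''\in\Lambda(\alpha-1+\varepsilon)\ \text{ if }\alpha\ge1.\tag{2.1}$$

As usual, each function differentiated here is an indefinite integral of its derivative.

2.2. *Comparison with independent errors.* Let $W=(W_1,\dots,W_k)^T$ have independent standard normal components. Given a $k\times k$ correlation matrix $R$, possibly singular, let $R^{1/2}$ be its symmetric nonnegative definite square root, and put

$$Z=R^{1/2}W,\qquad r_j=\sum_{i:\,i\ne j}R_{ij}^2 .$$

Then $Z$ is normal with covariance matrix $R$.

**THEOREM 2.1.** *Let $f$ be an even function with $Ef(W_1)=0$ and $Ef(W_1)^2<\infty$. There is a continuous nondecreasing function $\eta$ on $[0,\infty)$, depending only on $f$ and with $\eta(0)=0$, such that for all $k$, all $R$ and all real $a_1,\dots,a_k$,*

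$$E\Bigl[\sum_{j=1}^ka_j\{f(Z_j)-f(W_j)\}\Bigr]^2\le\sum_{j=1}^ka_j^2\,\eta(r_j).\tag{2.2}$$

2.3. *Variance and asymptotic distribution.* Put $s^2=\operatorname{var}(\log W_1^2)=\pi^2/2$. Our main result is the following.

**THEOREM 2.2.** *Assume (1.1) and (2.1). Then for every sequence $m=m(k)$, as $k\to\infty$,*

$$k^{1/2}(\hat\alpha-E\hat\alpha)\to N(0,s^2)\quad\text{in distribution},$$

*and* $\operatorname{var}(\hat\alpha)\sim s^2/V_k\sim s^2/k$.

2.4. *Discussion.* Theorem 2.4 of CHP is the first assertion, under the additional hypothesis that $\gamma^{(4)}(t)=O(t^{\alpha-4})$ as $t\downarrow0$. Their Theorem 2.3 is the second assertion, also under an additional derivative bound. Their results on bias and aliasing are separate statements, which we do not treat.

The higher derivatives enter their proof because the moment calculation uses the bound $\sum_jr_j=O\{(\log k)^2\}$ for the correlation matrix of the $A(\omega_j)$. This requires a sharp estimate of the cancellation in the numerator of (3.3) below. To apply (2.2) we need only know that the $r_j$ are bounded, and small for large $j$. No rate is required, and we claim none.

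The weakening of the hypotheses is strict. For example, the covariance

$$\gamma(t)=e^{-|t|}+\sum_{q\ge1}8^{-q}\cos(2^q\pi t)$$

satisfies (1.1) and (2.1) with $\alpha=1$. The second derivative of the series is a Weierstrass function, which is Hölder continuous but nowhere differentiable [Hardy (1916)].

## 3. Proofs.

3.1. *Proof of Theorem 2.1.* The normalized Hermite polynomials $H_q$ form an orthonormal basis for $L^2$ of the standard normal law. If $U,V$ are jointly normal and standard, with correlation $\rho$, then $E\{H_p(U)H_q(V)\}=\delta_{pq}\rho^q$ [Nourdin and Peccati (2012), Proposition 2.2.1]. Since $f$ is even and centred, it has an expansion $f=\sum_{q\ge1}\beta_qH_{2q}$. Hence

$$E\{f(U)f(V)\}=\Psi(\rho^2),\qquad\text{where }\Psi(x)=\sum_{q\ge1}\beta_q^2x^q .\tag{3.1}$$

On $[0,1]$ the function $\Psi$ is continuous and nondecreasing, and $0\le\Psi(x)\le\Psi(1)x$.

Write $S=R^{1/2}$, so that $E(Z_iW_j)=S_{ij}=S_{ji}$ and $\sum_iS_{ij}^2=R_{jj}=1$. Each eigenvalue $\mu\ge0$ of $R$ satisfies $(\mu^{1/2}-1)^2\le(\mu-1)^2$, so $(R-I)^2-(S-I)^2$ is nonnegative definite. Its diagonal entries are therefore nonnegative, and

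$$1-S_{jj}^2=\sum_{i:\,i\ne j}S_{ij}^2\le\{(S-I)^2\}_{jj}\le\{(R-I)^2\}_{jj}=r_j .\tag{3.2}$$

Put $D_j=f(Z_j)-f(W_j)$. By (3.1),

$$E(D_j^2)=2\{\Psi(1)-\Psi(S_{jj}^2)\},\qquad E(D_iD_j)=\Psi(R_{ij}^2)-2\Psi(S_{ij}^2)\quad(i\ne j).$$

Thus (3.2) gives $\sum_i|E(D_iD_j)|\le\eta(r_j)$, where

$$\eta(r)=2\bigl[\Psi(1)-\Psi\{\max(1-r,0)\}\bigr]+3\Psi(1)r .$$

This function has the stated properties. Expanding the square in (2.2) and using $|a_ia_j|\le\frac12(a_i^2+a_j^2)$ completes the proof. □

3.2. *Proof of Theorem 2.2.* We first estimate the correlations, in three lemmas. Conditions (1.1) and (2.1) are in force, and $C$ denotes a constant that may change from line to line. The first lemma collects classical facts about Fourier coefficients; compare Zygmund (1959).

**LEMMA 3.1.** *Let $0<\kappa<1$ and $h\in\Lambda(\xi)$ with $\xi>\kappa$. Let $b$ be a constant and $p$ a polynomial of degree at most 1. As $\omega\to\infty$ through multiples of $2\pi$,*

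$$\omega^\kappa\int_0^2p(t)\{bt^{\kappa-1}+h(t)\}e^{\mathrm i\omega t}\,dt\to b\,p(0)\,\Gamma(\kappa)e^{\mathrm i\pi\kappa/2}.$$

PROOF. We have

$$\omega^\kappa\int_0^2t^{\kappa-1}e^{\mathrm i\omega t}\,dt=\int_0^{2\omega}u^{\kappa-1}e^{\mathrm iu}\,du\to\Gamma(\kappa)e^{\mathrm i\pi\kappa/2},$$

while $\int_0^2t^\kappa e^{\mathrm i\omega t}\,dt=O(\omega^{-1})$ by parts. It remains to show that $h$ contributes nothing, and we may suppose that $\xi<1$.

For an integer $n\neq0$, a shift of $t$ by $1/n$ reverses the sign of $e^{\mathrm i\pi nt}$, so

$$2\Bigl|\int_0^2h(t)e^{\mathrm i\pi nt}\,dt\Bigr|\le\int_0^2|h(t+1/n)-h(t)|\,dt\le C|n|^{-\xi}.$$

The series $1-t=(2/\pi)\sum_{l\ge1}l^{-1}\sin(\pi lt)$ converges boundedly on $(0,2)$. Using it to expand $p$, and integrating term by term, we obtain

$$\Bigl|\int_0^2p(t)h(t)e^{\mathrm i\pi nt}\,dt\Bigr|\le C\sum_{l=-\infty}^\infty(1+|l|)^{-1}(1+|n+l|)^{-\xi}.$$

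As $n\to\infty$, the range $|l|\le n/2$ contributes $O(n^{-\xi}\log n)$, and the ranges $n/2<|l|\le2n$ and $|l|>2n$ each contribute $O(n^{-\xi})$. The total is $o(n^{-\kappa})$. □

**LEMMA 3.2.** *Put $F(\omega)=-\int_0^2\gamma'(t)\cos(\omega t)\,dt$. For distinct frequencies $\omega$ and $\lambda$,*

$$\operatorname{cov}\{A(\omega),A(\lambda)\}=\frac{2\{F(\omega)-F(\lambda)\}}{\omega^2-\lambda^2}.\tag{3.3}$$

*Furthermore, as $\omega\to\infty$,*

$$\begin{aligned}\omega^\alpha F(\omega)&\to c\,\Gamma(\alpha+1)\cos(\pi\alpha/2),\\ \omega^{\alpha+1}\sigma(\omega)^2&\to2c\,\Gamma(\alpha+1)\sin(\pi\alpha/2)>0.\end{aligned}\tag{3.4}$$

PROOF. The covariance is the integral of $\gamma(v-u)\cos(\omega v)\cos(\lambda u)$ over $(-1,1)^2$. The map $(u,v)\mapsto(-u,-v)$ shows that the regions $v>u$ and $v<u$ contribute equally. Hence the covariance equals $\int_0^2\gamma(t)K(t)\,dt$, where

$$K(t)=\int_{-1}^{1-t}\bigl[\cos\{(\omega+\lambda)u+\omega t\}+\cos\{(\omega-\lambda)u+\omega t\}\bigr]\,du .$$

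Since $\omega$ and $\lambda$ are multiples of $2\pi$, direct integration gives

$$K(t)=\frac{d}{dt}\,\frac{2(\cos\omega t-\cos\lambda t)}{\omega^2-\lambda^2}\quad(\omega\ne\lambda),\qquad K(t)=\frac{d}{dt}\,\frac{(2-t)\sin\omega t}{\omega}\quad(\omega=\lambda).$$

Both primitives vanish at 0 and 2. Integration by parts therefore yields (3.3) and

$$\omega\,\sigma(\omega)^2=-\int_0^2(2-t)\gamma'(t)\sin(\omega t)\,dt.\tag{3.5}$$

If $\alpha<1$, then (3.4) follows from Lemma 3.1 applied to $-\gamma'(t)=c\alpha t^{\alpha-1}-g'(t)$, with $\kappa=\alpha$ and $p(t)=1$ or $2-t$.

If $\alpha\ge1$, then $\gamma''$ is integrable, and one more integration by parts gives

$$\begin{aligned}\omega F(\omega)&=\int_0^2\gamma''(t)\sin(\omega t)\,dt,\\ \omega^2\sigma(\omega)^2&=-2\gamma'(0+)-F(\omega)-\int_0^2(2-t)\gamma''(t)\cos(\omega t)\,dt.\end{aligned}$$

When $\alpha=1$ we have $\gamma'(0+)=-c$ by (1.1), and (3.4) follows from the Riemann–Lebesgue lemma. When $\alpha>1$ we have $\gamma'(0+)=0$, and (3.4) follows from Lemma 3.1 applied to $-\gamma''(t)=c\alpha(\alpha-1)t^{\alpha-2}-g''(t)$, with $\kappa=\alpha-1$. □

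For positive integers $n$ and $l$, let $\rho(n,l)$ be the correlation of $A(2\pi n)$ and $A(2\pi l)$, taken to be zero if either variable is degenerate.

**LEMMA 3.3.** *The sequence $r(n)=\sum_{l:\,l\ne n}\rho(n,l)^2$ is bounded and tends to zero.*

PROOF. By (3.4), $\sigma(2\pi n)^{-1}\le Cn^{(\alpha+1)/2}$ whenever $\sigma(2\pi n)>0$. Let $l=n+d$ with $d\ge1$. Since $l^2-n^2\ge dl$, formula (3.3) gives

$$|\rho(n,l)|\le C\,d^{-1}(l/n)^{(\alpha-1)/2}\,\bigl\{n^\alpha|F(2\pi n)-F(2\pi l)|\bigr\}.$$

Because $\omega^\alpha F(\omega)$ converges, the factor in braces is bounded uniformly in $n$ and $d$, and tends to zero as $n\to\infty$ with $d$ fixed. Also $1\le l/n\le2d$. Therefore $\rho(n,n+d)\to0$ for each $d$, and

$$\rho(n,n+d)^2\le C(d^{-2}+d^{\alpha-3})\qquad\text{for all }n,d\ge1.$$

This bound is summable in $d$, since $\alpha<2$. The lemma follows on applying dominated convergence to

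$$r(n)=\sum_{d\ge1}\rho(n,n+d)^2+\sum_{1\le d<n}\rho(n-d,n)^2.\qquad\square$$

We now prove the theorem. Take $f(z)=\log z^2-E\log W_1^2$, and put

$$Z_j=A(\omega_j)/\sigma(\omega_j),\qquad a_j=-V_k^{-1/2}(x_j-\bar x).$$

Then $\sum a_j^2=1$ and

$$T_k\equiv V_k^{1/2}(\hat\alpha-E\hat\alpha)=\sum_{j=1}^ka_jf(Z_j).$$

The ratio $V_k/k$ is the empirical variance of the numbers $\log(j/k)$, $1\le j\le k$. The relevant Riemann sums converge, their integrands being monotone and integrable, and so

$$V_k/k\to\int_0^1(\log u)^2\,du-\Bigl(\int_0^1\log u\,du\Bigr)^2=1.$$

As $|x_j-\bar x|\le\log k$, it follows that $\delta_k\equiv\max_j|a_j|\to0$.

Only the distribution of $T_k$ is at issue, so we may suppose that $Z=R^{1/2}W$, where $R_{ij}=\rho(im,jm)$. Put $T_k^0=\sum_ja_jf(W_j)$, a sum of independent centred variables with total variance $s^2$. For each $\epsilon>0$,

$$\sum_jE\bigl\{a_j^2f(W_j)^2;\ |a_jf(W_j)|>\epsilon\bigr\}\le E\bigl\{f(W_1)^2;\ |f(W_1)|>\epsilon/\delta_k\bigr\}\to0.$$

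By Lindeberg's theorem, $T_k^0\to N(0,s^2)$ in distribution.

Finally, let $r^*(j)=\sup_{n\ge j}r(n)$. Whatever the value of $m$, we have $r_j\le r(jm)\le r^*(j)$. Apply Theorem 2.1, and split the sum at a fixed integer $L$:

$$E(T_k-T_k^0)^2\le\sum_{j=1}^ka_j^2\,\eta\{r^*(j)\}\le L\delta_k^2\,\eta\{r^*(1)\}+\eta\{r^*(L)\}.$$

By Lemma 3.3, $r^*(1)<\infty$ and $r^*(L)\to0$. Letting first $k\to\infty$ and then $L\to\infty$, we find that $E(T_k-T_k^0)^2\to0$. Hence $T_k\to N(0,s^2)$ in distribution, and $E(T_k^2)\to s^2$ by the triangle inequality in $L^2$. Since $V_k\sim k$, both assertions of Theorem 2.2 follow. □
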